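\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,xspace}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheoremstyle{short}{}{}{\itshape}{0.5em}{\bfseries}{.}{0.5em}%
  {(\thmname{#1}\thmnumber{#2}) \thmnote{#3}}
\theoremstyle{short}
\newtheorem{assumption}{A}

\newcommand{\cobo}{\textsc{CoBo}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\ee}{\bm{e}}
\newcommand{\uu}{\bm{u}}
\newcommand{\hh}{\bm{h}}
\newcommand{\rr}{\bm{r}}
\newcommand{\vv}{\bm{v}}
\newcommand{\pp}{\bm{p}}
\newcommand{\nn}{\bm{\xi}}
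\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\Grad}{\mathsf{Grad}}
\newcommand{\Loc}{\mathsf{Loc}}

\title{\cobo Revisited: Convergence via a Single Descent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \cobo algorithm of Hashemi, He and Jaggi trains personalized models while
learning which clients should cooperate. Its convergence theorem says that the
clients of a cluster approach consensus and stationarity at rate $T^{-1/2}$. We
give a short, self-contained proof of both rates. It rests on one potential
function, chosen so that the collaboration penalty cancels from the key estimate.
The theorem cannot be proved word for word: we show by example that its consensus
bound lacks a noise term, and that it needs conditions on the step size and on
client selection which the original proof uses. Our corrected theorem allows more
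heterogeneity and weaker penalties than the original. We recover the published
gradient constants on the parameter range that the original proof treats, and
obtain larger absolute constants on the rest of the published range.
\end{abstract}

\section{Introduction}

Consider $n$ clients, where client $i$ wants a model $x_i\in\R^d$ with small loss
$f_i(x_i)$. Some clients have compatible tasks and others do not, and nobody knows
in advance which are which. In \cobo~\cite{cobo}, two clients are linked when
their gradients agree at the midpoint of their models, and a quadratic penalty
pulls linked models together. The main theorem of~\cite{cobo} bounds the distances
between the models of a cluster and the gradients at their midpoints.

The only earlier proof that we know is the original one. It derives a descent
inequality for each pairwise midpoint, with error terms from the penalty and the
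weights. This inequality is substituted into a recursion for pairwise distances,
and the outcome is substituted back. Standard analyses of decentralized
SGD~\cite{lian,koloskova} couple two recursions in a similar way.

We avoid this coupling. Let $f$ be the mean loss of a cluster $\cC$ of size $c$,
let $\bar x$ be its mean model, and let $L$ be the smoothness constant. The
function
\[
  \Psi=f(\bar x)+\frac{L}{2c}\sum_{i\in\cC}\norm{x_i-\bar x}^2
\]
is itself $L$-smooth in the root-mean-square norm, so the textbook argument for
SGD applies to it. After completing one square, the penalty cancels and the
Cauchy--Schwarz inequality finishes the estimate. The gradient bounds need no
consensus recursion, and the consensus bound follows afterwards.

This paper makes three contributions.
\begin{itemize}
\item We prove the convergence of \cobo from one descent inequality
  (Theorem~\ref{thm:main}). The proof covers every dissimilarity constant $M<1$
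  and every penalty with $(1-M^2)\rho c>L$. The published range is $M^2<1/5$ and
  $\rho c\ge\sqrt3L$.
\item We show that the published statement is false as written, and that our
  corrected consensus bound has the right order (Section~\ref{sec:counter}).
\item The published gradient bound has constant $3$. We obtain $10$ on the whole
  published range of $M$ and $\rho$. We obtain $3$ when $\rho c\ge10L$, and also
  when $M\le1/5$, which is the case treated by the original proof
  (Corollary~\ref{cor:rates} and Proposition~\ref{prop:const}).
\end{itemize}

\section{Problem formulation}

We recall the two problems of~\cite{cobo}. Throughout, $z_{ij}=\frac12(x_i+x_j)$
and $\tilde f_{ij}=\frac12(f_i+f_j)$, and each pair of clients has a weight
$w_{ij}=w_{ji}\in[0,1]$.

\paragraph{Outer problem: the models.}
For a penalty $\rho>0$, the models minimize
$\sum_if_i(x_i)+\frac\rho2\sum_{i<j}w_{ij}\norm{x_i-x_j}^2$.

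\paragraph{Inner problem: the weights.}
Each weight maximizes $w_{ij}\inp{\nabla f_i(z_{ij})}{\nabla f_j(z_{ij})}$ over
$[0,1]$.

\subsection{Algorithm}

All models start at the same point $x^0$. Round $t$ first computes weights
$w_{ij}^{t+1}$. It then draws fresh stochastic gradients $g_i^t$ of $f_i$ at
$x_i^t$ and sets
\begin{equation}\label{eq:update}
  x_i^{t+1}=x_i^t-\eta\Big(g_i^t+\rho\sum_{k=1}^nw_{ik}^{t+1}(x_i^t-x_k^t)\Big).
\end{equation}
In the implementation, the weights start at $1$, and randomly sampled pairs take
projected stochastic ascent steps of size $\gamma$ on the inner problem. The
analysis in~\cite{cobo} is restricted, as its Limitations paragraph says, to an
inner problem that is solved exactly with full gradients. We work in the same
setting and call it \emph{exact selection}:
\begin{equation}\label{eq:select}
  w_{ij}^{t+1}=
  \begin{cases}
    1&\text{if }\inp{\nabla f_i(z_{ij}^t)}{\nabla f_j(z_{ij}^t)}>0
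       \text{ or both gradients vanish},\\
    0&\text{otherwise}.
  \end{cases}
\end{equation}
When the inner product is zero, every weight is optimal. Rule~\eqref{eq:select}
breaks such ties so as to give the weights used in the original proof. The model
update~\eqref{eq:update} remains stochastic.

\section{Theoretical results}\label{sec:results}

We use the five assumptions of~\cite{cobo}.

\begin{assumption}[Smoothness]
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Noise]
Conditionally on the past, $g_i^t$ has mean $\nabla f_i(x_i^t)$, and
$\norm{g_i^t-\nabla f_i(x_i^t)}^2$ has mean at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Lower bound]
Every $f_i$ is bounded below.
\end{assumption}

\begin{assumption}[Collaborativeness]
A collaborative pair $i,j$ has a constant $M_{ij}>0$, and any other pair $i,k$ has
a constant $\zeta_{ik}>0$, such that for all $x$
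\begin{align}
  \norm{\nabla f_i(x)-\nabla f_j(x)}^2
    &\le M_{ij}^2\norm{\nabla f_i(x)+\nabla f_j(x)}^2,\label{eq:in}\\
  \norm{\nabla f_i(x)}^2+\norm{\nabla f_k(x)}^2&\ge\zeta_{ik}^2.\label{eq:out}
\end{align}
\end{assumption}

\begin{assumption}[Clusters]
The clients are partitioned into clusters, and the collaborative pairs are those
within a cluster.
\end{assumption}

Fix a cluster $\cC$ of size $c$, and let $M$ be the largest $M_{ij}$ in it
($M=0$ if $c=1$). The theorem of~\cite{cobo} has one more hypothesis on the
losses, which we keep:
\begin{equation}\label{eq:sep}
  \norm{\nabla f_i(x)+\nabla f_k(x)}^2\le\zeta_{ik}^2
  \qquad\text{for all }x\in\R^d,\ i\in\cC,\ k\notin\cC.
\end{equation}
The quantities to be bounded are
\begin{gather*}
  \Dist=\frac1{c^2T}\sum_{t=0}^{T-1}\sum_{i,j\in\cC}
        \E\norm{x_i^{t+1}-x_j^{t+1}}^2,\qquad
  \Grad=\frac1{c^2T}\sum_{t=0}^{T-1}\sum_{i,j\in\cC}
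        \E\norm{\nabla\tilde f_{ij}(z_{ij}^t)}^2,\\
  \Loc=\frac1{cT}\sum_{t=0}^{T-1}\sum_{i\in\cC}\E\norm{\nabla f_i(x_i^t)}^2.
\end{gather*}
The initial gap, the target rate and the reference step size are
\[
  \Delta=\frac1{c^2}\sum_{i,j\in\cC}\big(\tilde f_{ij}(x^0)-\inf\tilde f_{ij}\big),
  \qquad R=\sqrt{\frac{L\sigma^2\Delta}{T}},
  \qquad \eta_\star=2\sqrt{\frac{\Delta}{L\sigma^2T}}.
\]

\paragraph{The published statement.}
Assume $M^2<1/5$, $\rho c\ge\sqrt3L$ and
$\eta\le\min\{\eta_\star,1/(2\sqrt3L)\}$, and let the weight update use batches of
size $b\ge4L\eta(c-2)\sigma^2/c^2$. The main theorem of~\cite{cobo} asserts
\begin{equation}\label{eq:published}
  \Dist\le\frac{6M^2}{\rho^2c^2}R,\qquad\Grad\le3R,
\end{equation}
and its corollary asserts $\Loc\le4R$. Section~\ref{sec:counter} shows that four
repairs are needed:
\begin{enumerate}
\item the consensus bound needs a noise term that does not vanish with $M$;
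\item the step size cannot be arbitrarily smaller than $\eta_\star$;
\item the product $\eta\rho c$ must be bounded;
\item client selection must be restricted.
\end{enumerate}
The original proof already makes the last three restrictions. It evaluates its
bounds at $\eta=\eta_\star$, assumes $\eta\rho c\le1/2$, and uses exact selection,
in which $b$ plays no role. The following corrected theorem holds for every $T$
and requires no relation between $\eta$ and $\eta_\star$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A5), \eqref{eq:sep} and exact selection. Let $(1-M^2)\rho c>L$ and
$0<\eta\le1/(\rho c)$. Put
\[
  \omega=\frac1{1-M^2},\qquad\theta=\frac L{\rho c},\qquad
  B=\frac{\Delta}{\eta T}+\frac{L\eta\sigma^2}2,\qquad
  K=\frac B{1-\omega\theta}.
\]
Then
\[
  \Dist\le\frac{4\omega M^2K}{(\rho c-L)^2}+\frac{2\eta\sigma^2}{\rho c-L},
  \qquad\Grad\le\Big(\omega+\frac12\Big)K,\qquad\Loc\le2\omega K.
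\]
\end{theorem}

On the published range, with $\eta$ of order $\eta_\star$, the first term of the
consensus bound has the published order $M^2R/(\rho c)^2$. The second term is the
missing noise contribution, and it determines the order of the sum.

\begin{corollary}\label{cor:rates}
In Theorem~\ref{thm:main}, let $M^2\le1/5$, $\rho c\ge\sqrt3L$ and
$\eta_\star/2\le\eta\le\eta_\star$. Then
\[
  \Dist\le\frac{27}{L\rho c}R,\qquad\Grad\le10R,\qquad\Loc\le14R.
\]
Furthermore, $\Grad\le3R$ if $\rho c\ge10L$, and $\Loc\le4R$ if $\rho c\ge20L$.
\end{corollary}

Although the published statement allows $M^2<1/5$, its proof and the proof of its
corollary assume $M\le1/5$. In that case the same descent inequality gives the
published gradient constants for every $\rho\ge\sqrt3L/c$. This refinement
concerns constants only, and the results above do not depend on it.

\begin{proposition}\label{prop:const}
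In Theorem~\ref{thm:main}, let $M\le1/5$, $\rho c\ge\sqrt3L$ and
$\eta\rho c\le1/3$. Then $\Grad\le2.1B$ and $\Loc\le2.8B$. In particular, under
the original proof's condition $\eta_\star\rho c\le1/2$, the step size
$\eta=\frac23\eta_\star$ lies in the published range and gives
\[
  \Grad\le3R,\qquad\Loc\le4R.
\]
\end{proposition}

All three results are proved in Appendix~\ref{sec:theory}.

\section{Counterexamples}\label{sec:counter}

Both instances below have $d=L=\sigma=1$. They satisfy (A1)--(A5) and
\eqref{eq:sep}. They also have $c\le2$, so the published condition on $b$ is void.

\subsection{One cluster with two clients}

Let $n=c=2$, $f_1(x)=f_2(x)=x^2/2$ and $x^0=1$, and add independent uniform signs
$\xi_i^t\in\{\pm1\}$ to the gradients. Then \eqref{eq:in} holds for every $M>0$,
and $R=(2T)^{-1/2}$ and $\eta_\star=2R$. The midpoint $z$ and the difference
$\delta=x_1-x_2$ obey
\[
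  \E z^t=(1-\eta)^t,\qquad
  \delta^{t+1}=(1-\eta-2\eta\rho w_{12}^{t+1})\delta^t-\eta(\xi_1^t-\xi_2^t).
\]
Here $\Dist$ is the time average of $\frac12\E(\delta^{t+1})^2$, and $\Grad$ is
that of $\E(z^t)^2+\frac18\E(\delta^t)^2$.

\paragraph{No tuning gives both published bounds.}
Whatever the weights, $\Dist\ge\eta^2$ and, for $\eta\le1$,
$\Grad\ge(1-\eta)^{2T}\ge1-2\eta T$. Take $T=18$, so that $R=1/6$, and $M=1/50$.
The gradient bound in \eqref{eq:published} forces $\eta\ge1/72$, so it fails for
small steps. Since $\rho^2c^2\ge3$, the consensus bound forces
$\eta\le M/\sqrt3<1/72$.

\paragraph{The noise term has the right order.}
Under exact selection $w_{12}=1$. With $q=1-\eta(1+2\rho)$ we get
$\E(\delta^t)^2=2\eta^2\sum_{s<t}q^{2s}$. Fix $\rho$, take $\eta=\eta_\star$ and
let $T\to\infty$. Then $\eta\to0$ and $\eta T\to\infty$, so
\[
  \Dist\sim\frac{\eta^2}{1-q^2}\sim\frac{R}{1+\rho c}.
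\]
This matches Corollary~\ref{cor:rates} up to a constant. It exceeds the published
bound for every $\rho\ge1$ and every $M^2<1/5$.

\paragraph{The penalty cannot be arbitrarily large.}
For $\eta=\eta_\star$ and $\eta\rho c=3$ we have $q<-2$. Both $\Dist$ and $\Grad$
then grow exponentially in $T$.

\subsection{Two clusters with inexact selection}

Let $\varphi(x)$ be the projection of $x$ onto $[0,\pi/2]$. Take two singleton
clusters with $f_1'=\sin\varphi$ and $f_2'=-\cos\varphi$. Both losses are
$1$-smooth and bounded below, and \eqref{eq:out} and \eqref{eq:sep} hold with
$\zeta_{12}=1$. Use noiseless gradients, which (A2) permits, together with
$x^0=\pi/4$, $\rho=2$ and $\eta\le1/4$.

The published statement has no condition on $\gamma$, so run the projected weight
update with $\gamma=1/(2T)$. Since $f_1'f_2'\ge-1/2$, the weight stays in
$[1/2,1]$. By symmetry $x_1^t=\pi/4-y^t$ and $x_2^t=\pi/4+y^t$, where $y^0=0$ and
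\[
  y^{t+1}=(1-4\eta w_{12}^{t+1})y^t+\eta\sin(\pi/4-y^t).
\]
Induction gives $0\le y^t\le1/2$. Hence $\Grad\ge\sin^2(\pi/4-1/2)>0$ for all $T$,
while $R\to0$.

\section{Related Work}

\paragraph{Collaboration by gradient similarity.}
The algorithm, the assumptions and the target rates are due to Hashemi, He and
Jaggi~\cite{cobo}. So is the sign argument of Lemma~\ref{lem:weights}, which we
prove again below. Their consensus lemma expands the noiseless model update, which
explains the missing term in \eqref{eq:published}. It also uses the contraction
factor $1-2\eta\rho c$ where \eqref{eq:update} gives $1-\eta\rho c$, and it drops
the factor $4$ in $\norm{\nabla f_i+\nabla f_j}^2=4\norm{\nabla\tilde f_{ij}}^2$.
The constants in Proposition~\ref{prop:const} therefore needed a new derivation.
Philippenko et al.~\cite{philippenko} and Kiselman and Levy~\cite{kiselman} also
analyze adaptive collaboration, but for algorithms that average the gradients of
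peers.

\paragraph{Decentralized optimization.}
Once the weights are known, \eqref{eq:update} is decentralized SGD on a complete
graph. Splitting the iterates into a mean and a deviation, and the contraction
estimate for the deviation, are standard there~\cite{lian,koloskova}. Adding a
multiple of the consensus error to $f(\bar x)$ is also a familiar way to build a
potential; see, for example,~\cite{chen}. Viewing a decentralized method as
descent on one function of all the models goes back at least to Yuan, Ling and
Yin~\cite{yuan}, and to Zeng and Yin~\cite{zeng} for nonconvex losses. They use
the penalized objective, whose smoothness constant here would be $L+\rho c$, so
the resulting noise term would grow with $\rho$. What we add is the observation
that the weight $L/2$ keeps the potential $L$-smooth while the penalty cancels in
\eqref{eq:cancel}. The telescoping step is the usual one for nonconvex
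SGD~\cite{ghadimi}.

\section{Conclusions}

Within a cluster, \cobo is a stochastic descent method for one $L$-smooth
potential. The gradient of this potential controls the midpoint gradients, the
local gradients and the heterogeneity that drives the clients apart. This gives a
short proof of the corrected convergence theorem on a larger range of parameters.

\paragraph{Limitations.}
We prove a corrected theorem, since the literal one is false. When $1/25<M^2<1/5$
and $\sqrt3L\le\rho c<10L$, our gradient constant is $10$, and we neither prove
nor refute the published value $3$. The same holds for the constant $4$ of the
corollary, with $14$ and $20L$ in place of $10$ and $10L$. The original proof does
not cover these values of $M$. Like that proof, ours assumes exact selection.

\appendix
\section{Theory}\label{sec:theory}

The hypotheses of Theorem~\ref{thm:main} are in force. Bold letters denote
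families $\yy=(y_i)_{i\in\cC}$ of vectors, with inner product
$\inp{\yy}{\yy'}=\frac1c\sum_i\inp{y_i}{y_i'}$. A single vector is identified with
a constant family. The mean $\bar y=\frac1c\sum_iy_i$ and the deviation
$\yy^\perp=\yy-\bar y$ are orthogonal projections of $\yy$. Expanding the squares
gives
\begin{equation}\label{eq:pairs}
  \frac1{c^2}\sum_{i,j\in\cC}\norm{y_i-y_j}^2=2\norm{\yy^\perp}^2,\qquad
  \frac1{c^2}\sum_{i,j\in\cC}\Big\lVert\frac{y_i+y_j}2\Big\rVert^2
  =\norm{\bar y}^2+\frac12\norm{\yy^\perp}^2.
\end{equation}

We omit the index $t$ within a round. Let $f=\frac1c\sum_{i\in\cC}f_i$ and
$\ee=\xx^\perp$. Split the local gradients $u_i=\nabla f_i(x_i)$ as
$\uu=a+\hh+\rr$, where
\[
  a=\nabla f(\bar x),\qquad h_i=\nabla f_i(\bar x)-a,\qquad
  r_i=\nabla f_i(x_i)-\nabla f_i(\bar x).
\]
Note that $\bar h=0$. Averaging \eqref{eq:in} at $\bar x$ over all pairs and using
\eqref{eq:pairs} gives $2\norm{\hh}^2\le M^2(4\norm a^2+2\norm{\hh}^2)$. Together
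with (A1), this yields
\begin{equation}\label{eq:errors}
  \norm{\hh}^2\le2(\omega-1)\norm a^2,\qquad\norm{\rr}\le L\norm{\ee}.
\end{equation}

\begin{lemma}\label{lem:weights}
For $i\in\cC$, the weight $w_{ik}^{t+1}$ is $1$ if $k\in\cC$ and $0$ otherwise.
Hence, with $\xi_i=g_i-u_i$,
\begin{equation}\label{eq:dyn}
  \xx^{t+1}=\xx-\eta(\pp+\nn),\qquad\text{where }\pp=\uu+\rho c\,\ee.
\end{equation}
\end{lemma}

\begin{proof}
Let $s=\nabla f_i(z_{ik})$ and $s'=\nabla f_k(z_{ik})$. If $k\in\cC$, then
\eqref{eq:in} gives $2(1+M^2)\inp s{s'}\ge(1-M^2)(\norm s^2+\norm{s'}^2)$. So
$\inp s{s'}>0$ unless $s=s'=0$. If $k\notin\cC$, then \eqref{eq:sep} and
\eqref{eq:out} give $\norm{s+s'}^2\le\zeta_{ik}^2\le\norm s^2+\norm{s'}^2$. So
$\inp s{s'}\le0$, and $s,s'$ do not both vanish. Now apply \eqref{eq:select}.
\end{proof}

The potential and its gradient are
\[
  \Psi(\xx)=f(\bar x)+\frac L2\norm{\ee}^2,\qquad\vv=a+L\ee.
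\]
Since $\norm{\vv}^2=\norm a^2+L^2\norm{\ee}^2$, the Cauchy--Schwarz inequality
gives, for all real $\alpha,\beta$,
\begin{equation}\label{eq:cs}
  \big(\alpha\norm a+\beta L\norm{\ee}\big)^2\le(\alpha^2+\beta^2)\norm{\vv}^2.
\end{equation}

\begin{lemma}\label{lem:descent}
Let $Q=\inp{\vv}{\pp}-\frac{L\eta}2\norm{\pp}^2$. Then
$\frac1T\sum_{t<T}\E Q^t\le B$ and $Q\ge(1-\omega\theta)\norm{\vv}^2$.
Consequently $\frac1T\sum_{t<T}\E\norm{\vv^t}^2\le K$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
For any family $\yy$, add the two relations
\begin{align*}
  f(\bar x+\bar y)&\le f(\bar x)+\inp a{\yy}+\tfrac L2\norm{\bar y}^2,\\
  \tfrac L2\norm{\ee+\yy^\perp}^2
   &=\tfrac L2\norm{\ee}^2+\inp{L\ee}{\yy}+\tfrac L2\norm{\yy^\perp}^2
\end{align*}
to get $\Psi(\xx+\yy)\le\Psi(\xx)+\inp{\vv}{\yy}+\frac L2\norm{\yy}^2$. Apply this
to the step \eqref{eq:dyn} and use (A2):
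\[
  \E\Psi(\xx^{t+1})\le\E\Psi(\xx^t)-\eta\,\E Q^t+\tfrac12L\eta^2\sigma^2.
\]
All expectations are finite, because (A1) and (A2) give the iterates finite second
moments. Since $f$ is the average of the $\tilde f_{ij}$, we have
$\Psi(\xx^0)-\Psi(\xx^T)\le f(x^0)-\inf f\le\Delta$. Summing over $t$ proves the
first claim.

For the second claim, use $L\eta\le\theta$ and complete the square:
\[
  2\theta Q\ge2\theta\inp{\vv}{\pp}-\theta^2\norm{\pp}^2
  =\norm{\vv}^2-\norm{\vv-\theta\pp}^2.
\]
Because $\theta\rho c=L$, the penalty cancels:
\begin{equation}\label{eq:cancel}
  \vv-\theta\pp=a-\theta\uu=\big((1-\theta)a-\theta\hh\big)-\theta\rr.
\end{equation}
As $a$ is orthogonal to $\hh$, \eqref{eq:errors} and \eqref{eq:cs} give
\[
  \norm{\vv-\theta\pp}^2
  \le\Big(\sqrt{(1-\theta)^2+2(\omega-1)\theta^2}\,\norm a
          +\theta L\norm{\ee}\Big)^2
  \le(1-2\theta+2\omega\theta^2)\norm{\vv}^2.
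\]
Hence $2\theta Q\ge2\theta(1-\omega\theta)\norm{\vv}^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Gradients.}
Let $G=\frac1{c^2}\sum_{i,j}\norm{\nabla\tilde f_{ij}(z_{ij})}^2$. By (A1),
$\nabla\tilde f_{ij}(z_{ij})$ is within $\frac L2\norm{e_i+e_j}$ of
$\nabla\tilde f_{ij}(\bar x)=a+\frac12(h_i+h_j)$. Take root mean squares over all
pairs and use \eqref{eq:pairs} and \eqref{eq:errors}:
\[
  \sqrt G\le\sqrt\omega\,\norm a+\tfrac1{\sqrt2}L\norm{\ee}.
\]
Likewise
$\norm{\uu}\le\norm{a+\hh}+\norm{\rr}\le\sqrt{2\omega-1}\,\norm a+L\norm{\ee}$.
By \eqref{eq:cs}, $G\le(\omega+\frac12)\norm{\vv}^2$ and
$\norm{\uu}^2\le2\omega\norm{\vv}^2$. Lemma~\ref{lem:descent} now gives the bounds
on $\Grad$ and $\Loc$.

\textbf{Consensus.}
Let $\mu=\rho c-L$, so that $0<\eta\mu<1$. By \eqref{eq:dyn},
\[
  \ee^{t+1}=(1-\eta\rho c)\ee-\eta(\rr^\perp+\hh)-\eta\nn^\perp.
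\]
Write $\E_t$ for expectation given the past. Then \eqref{eq:errors}, (A2) and
convexity of the square give
\[
  \E_t\norm{\ee^{t+1}}^2
  \le\big((1-\eta\mu)\norm{\ee}+\eta\norm{\hh}\big)^2+\eta^2\sigma^2
  \le(1-\eta\mu)\norm{\ee}^2+\frac\eta\mu\norm{\hh}^2+\eta^2\sigma^2.
\]
Take expectations and sum over $t<T$. Since $\ee^0=0$ and
$\norm{\hh}^2\le2\omega M^2\norm{\vv}^2$, Lemma~\ref{lem:descent} yields
\[
  \frac1T\sum_{t=1}^T\E\norm{\ee^t}^2
  \le\frac{2\omega M^2K}{\mu^2}+\frac{\eta\sigma^2}\mu.
\]
By \eqref{eq:pairs}, the left side equals $\Dist/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}

\begin{proof}
For $\eta=\tau\eta_\star$ we have $B=(\tau+\frac1{2\tau})R$, which is at most
$\frac32R$ when $\frac12\le\tau\le1$. Since $\omega\le\frac54$ and
$\theta\le1/\sqrt3$, we get $K\le5.4R$. So $\Grad\le\frac74K\le10R$ and
$\Loc\le\frac52K\le14R$. Using $4\omega M^2\le1$ and $\eta\sigma^2\le2R/L$,
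\[
  \Dist\le\Big(\frac{5.4\,\theta}{(1-\theta)^2}+\frac4{1-\theta}\Big)
  \frac R{L\rho c}\le\frac{27R}{L\rho c}.
\]
If $\theta\le\frac1{10}$, then $K\le\frac{12}7R$ and $\Grad\le3R$. If
$\theta\le\frac1{20}$, then $K\le\frac85R$ and $\Loc\le4R$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:const}}

\begin{proof}
We compare $G$ and $\norm{\uu}^2$ with $Q$ directly. Since $L\eta\le\theta/3$,
\[
  Q\ge\inp{\vv}{\pp}-\frac\theta6\norm{\pp}^2
  =\inp a{\bar u}+\frac23\inp{L\ee}{\uu^\perp}
   +\frac5{6\theta}\norm{L\ee}^2-\frac\theta6\norm{\uu}^2.
\]
Multiply by $2.1$. We have $1.75/\theta\ge3.03$ and $0.35\,\theta\le0.21$, and
Young's inequality gives
$1.4\inp{L\ee}{\uu^\perp}\ge-0.98\norm{L\ee}^2-0.5\norm{\uu^\perp}^2$. With
$\bar u=a+\bar r$ and $\uu^\perp=\hh+\rr^\perp$, we obtain
\begin{equation}\label{eq:Qlow}
  2.1Q\ge2.1\inp a{a+\bar r}-0.21\norm{a+\bar r}^2
  -0.71\norm{\hh+\rr^\perp}^2+2.05\norm{L\ee}^2.
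\end{equation}

Next let $m_i=a+h_i+\frac12r_i$, the midpoint of $\nabla f_i(\bar x)$ and
$\nabla f_i(x_i)$. The parallelogram law and (A1) give
\[
  \norm{\nabla f_i(z_{ij})-m_i}^2
  \le\frac{L^2}8\big(\norm{e_i+e_j}^2+\norm{e_i-e_j}^2\big)-\frac14\norm{r_i}^2.
\]
By convexity, $\nabla\tilde f_{ij}(z_{ij})-\frac12(m_i+m_j)$ therefore has mean
square at most $\frac12\norm{L\ee}^2-\frac14\norm{\rr}^2$ over all pairs. Combining
$\norm{s+s'}^2\le1.4\norm s^2+3.5\norm{s'}^2$ with \eqref{eq:pairs} gives
\begin{equation}\label{eq:Gup}
  G\le1.4\norm{a+\tfrac12\bar r}^2+0.7\norm{\hh+\tfrac12\rr^\perp}^2
  +1.75\norm{L\ee}^2-0.875\norm{\rr}^2.
\end{equation}
Subtract \eqref{eq:Gup} from \eqref{eq:Qlow}, use
$\norm{L\ee}^2\ge\norm{\rr}^2=\norm{\bar r}^2+\norm{\rr^\perp}^2$, and minimize
over $\bar r$ and $\rr^\perp$:
\begin{align*}
  2.1Q-G\ge{}&0.49\norm a^2+0.28\inp a{\bar r}+0.615\norm{\bar r}^2\\
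   &-1.41\norm{\hh}^2-2.12\inp{\hh}{\rr^\perp}+0.29\norm{\rr^\perp}^2
   \ \ge\ 0.45\norm a^2-5.4\norm{\hh}^2.
\end{align*}
In the same way,
\begin{align*}
  2.1Q-0.75\norm{\uu}^2\ge{}&1.14\norm a^2+0.18\inp a{\bar r}+1.09\norm{\bar r}^2\\
   &-1.46\norm{\hh}^2-2.92\inp{\hh}{\rr^\perp}+0.59\norm{\rr^\perp}^2
   \ \ge\ 1.13\norm a^2-5.1\norm{\hh}^2.
\end{align*}
Both lower bounds are nonnegative, because $M\le1/5$ and \eqref{eq:errors} give
$\norm{\hh}^2\le\norm a^2/12$. Thus $G\le2.1Q$ and $\norm{\uu}^2\le2.8Q$, and
Lemma~\ref{lem:descent} gives $\Grad\le2.1B$ and $\Loc\le2.8B$. For
$\eta=\frac23\eta_\star$ we have $B=\frac{17}{12}R$, so these bounds are at most
$3R$ and $4R$.
\end{proof}

\end{document}
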